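# Learning from Few Positives, Revisited: a Short Proof of the Generalization Bound of MLFP and a Counterexample to its Classification Guarantee

Claude

*Autonomous unpublished manuscript*

## Abstract

When positive examples are rare, a useful guarantee has to control false alarms and missed positives separately. Viola *et al.* [2020] analyze their metric learning algorithm **MLFP** in two steps. They give a generalization bound for a triplet loss (their Theorem 1) and then, as their main result, bounds on both error rates of the nearest-neighbor classifier (their Theorem 2).

Our aim was a simpler proof of this main result. **No such proof exists, because the result is false as stated.** On some one-dimensional distributions, no classifier at all satisfies the two claimed inequalities. We do obtain a short proof of their Theorem 1 at full strength, with the stated constants and without any stability argument. We also prove two corrected forms of their Theorem 2.

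## 1 Introduction

In fraud detection or medical screening, a classifier can have a small overall error while missing every case of interest. The algorithm **MLFP** of Viola *et al.* [2020] is designed for such data. It measures distances to positive examples with a learned Mahalanobis metric and distances to negative examples with the Euclidean one. Its analysis raises two questions: (i) does a small triplet loss on the sample imply a small triplet loss on new data? (ii) does a small triplet loss imply that the 1-Nearest Neighbor (1NN) classifier is accurate?

The answer to (i) is yes. The original argument uses uniform stability and goes through five lemmas, two of which are adapted from the literature without proof. We replace it by a count of label patterns and one lemma on random signs. Apart from elementary facts, the only result we import is McDiarmid's inequality, which the original argument also uses. We obtain a slightly smaller bound, and we allow the class weights to depend on the sample, as they do in the algorithm.

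The answer to (ii) is no, so the main theorem has to be changed. At unit margin, its inequalities do hold for the probability of misordering a random triplet. With an extra factor, whose dependence on the imbalance is unavoidable, they also hold for the classifier that compares average squared distances.

Section 2 reviews the closest work and Section 3 recalls the algorithm. Section 4 states the results and Section 5 gives the counterexamples. The positive results are proved in the Supplementary Material below.

## 2 Related Work

Uniform stability [Bousquet and Elisseeff, 2002] was brought to metric learning by Jin *et al.* [2009] and is studied for general triplet losses by Chen *et al.* [2023]. It requires comparing the minimizers obtained from two neighboring samples. This is the route of Viola *et al.* [2020], whose proof is the only earlier one we know for their bound. Their supplement states the stability constant with a numerical factor 96 and then uses it with the factor 12. We prove the generalization bound with 12.

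The closest work to our proof is Cao *et al.* [2016], on pairwise losses, and we follow their scheme. They confine the minimizer to a ball, split the sample into independent blocks [Hoeffding, 1963; Clémençon *et al.*, 2008], and bound a Rademacher average. Liu and Bellet [2019] give uniform bounds for triplets. These results concern other losses and do not state the bound needed here. What we add is the counting that recovers the constants of **MLFP**, and a decomposition that handles its random weights. Our Lemma 1 is the classical symmetrization and contraction argument [Ledoux and Talagrand, 1991; Meir and Zhang, 2003], written out in full.

On the classification side, rules based on average similarity appear in Balcan and Blum [2006]. Arora *et al.* [2019] use Jensen's inequality to pass from a contrastive loss to a mean classifier, and our Theorem 3 uses the same idea. Our second counterexample is an extreme case of the hubs studied by Radovanović *et al.* [2010]. We know of no earlier report that the guarantee of **MLFP** fails.

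## 3 Metric Learning for Imbalanced Data

Let $S=\{\mathbf z_i=(\mathbf x_i,y_i)\}_{i=1}^m$ be an i.i.d. sample from a distribution $\mathcal D$ on $\mathbb R^q\times\{-1,+1\}$ with $\|\mathbf x\|\le K$. Let $m_+$ and $m_-$ be the two class sizes, $\alpha=m_+/m$ and $p=\mathbb P(y=1)$. We fix $K>0$, $\mu>0$, $c\in[0,1]$ and $\delta\in(0,1)$. As in the original analysis, the guarantees concern samples in which the positives are the minority, that is, $\alpha\le 1/2$.

### 3.1 Problem Formulation

Write $d_{\mathbf M}(\mathbf x,\mathbf x')^2=(\mathbf x-\mathbf x')^T\mathbf M(\mathbf x-\mathbf x')$ and $d=d_{\mathbf I}$. For a triplet $Z=(\mathbf z_1,\mathbf z_2,\mathbf z_3)$, set

$$
\begin{aligned}
\ell_{\rm FN}(\mathbf M,Z)&=\mathbb 1_{\{y_1=y_2=1\ne y_3\}}\,[1-c+d_{\mathbf M}(\mathbf x_1,\mathbf x_2)^2-d(\mathbf x_1,\mathbf x_3)^2]_+,\\
\ell_{\rm FP}(\mathbf M,Z)&=\mathbb 1_{\{y_1=y_2=-1\ne y_3\}}\,[1-c+d(\mathbf x_1,\mathbf x_2)^2-d_{\mathbf M}(\mathbf x_1,\mathbf x_3)^2]_+,
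\end{aligned}
$$

and $\ell=(1-\alpha)\ell_{\rm FN}+\alpha\ell_{\rm FP}$. The empirical risk and the true risk, the latter taken on a fresh triplet, are

$$
\mathcal R_S(\mathbf M)=\frac1{m^3}\sum_{i,j,k=1}^m\ell(\mathbf M,(\mathbf z_i,\mathbf z_j,\mathbf z_k)),
\qquad
\mathcal R(\mathbf M)=\mathbb E_{Z\sim\mathcal D^3}\,\ell(\mathbf M,Z).
$$

**MLFP** returns the solution $\mathbf M_S$ of

$$
\min_{0\preceq\mathbf M\preceq\mathbf I}\ F_S(\mathbf M),\qquad F_S(\mathbf M)=\mathcal R_S(\mathbf M)+\mu\|\mathbf M-\mathbf I\|_{\mathcal F}^2. \tag{1}
$$

We use the following quantities, where $\kappa$ and $\gamma$ are those of Viola *et al.*:

$$
B=1-c+4K^2,\qquad \gamma=(1-\alpha)B,\qquad \kappa=\frac{12}{\mu}(1-\alpha)^2K^4,\qquad \varepsilon_m=\sqrt{\frac{\ln(2/\delta)}{2m}}.
$$

### 3.2 On the Impact of the Labels

Call a triplet *active* if $y_1=y_2\ne y_3$. For $0\preceq\mathbf M\preceq\mathbf I$, the sum $\ell_{\rm FN}+\ell_{\rm FP}$ lies in $[0,B]$ and vanishes on inactive triplets.

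**Proposition 1.**

*(i) A triplet drawn from $\mathcal D^3$ is active with probability at most $1/4$.*

*(ii) Each index occurs in at most $m^2$ of the active triplets $(i,j,k)$ of $S$.*

*(iii) For $0\preceq\mathbf M\preceq\mathbf I$, we have $\mathcal R_S(\mathbf M)\le 2\alpha^2(1-\alpha)^2B$. Consequently $\mathbf M_S$ lies in the deterministic set*

$$
\mathcal M=\{0\preceq\mathbf M\preceq\mathbf I:\ \|\mathbf M-\mathbf I\|_{\mathcal F}\le r\},\qquad r^2=\frac{B}{8\mu}.
$$

*Proof.* (i) The probability is $p^2(1-p)+(1-p)^2p=p(1-p)$.

(ii) If the class of the index has $a$ members and the other class has $b$, the count is $(2a-1)b+b^2\le(a+b)^2$.

(iii) The two active patterns have frequencies $\alpha^2(1-\alpha)$ and $\alpha(1-\alpha)^2$, and weights $1-\alpha$ and $\alpha$. This gives the first claim. Then $\mu\|\mathbf M_S-\mathbf I\|_{\mathcal F}^2\le F_S(\mathbf M_S)\le F_S(\mathbf I)\le B/8$. □

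## 4 Theoretical Analysis

### 4.1 Generalization without Stability

In the next statement only, $\alpha$ is a free weight in $\ell$, $\kappa$ and $\gamma$.

**Theorem 1.** *Let $m\ge1$. With probability at least $1-\delta$, simultaneously for all $\mathbf M\in\mathcal M$ and all $\alpha\in[0,1/2]$,*

$$
\mathcal R(\mathbf M)-\mathcal R_S(\mathbf M)\ \le\ \Big(\tfrac32\gamma+2\sqrt{\kappa\gamma}\Big)\varepsilon_m\ \le\ (2\kappa+2\gamma)\,\varepsilon_m .
$$

Taking $\alpha=m_+/m$ and $\mathbf M=\mathbf M_S$ gives Theorem 1 of Viola *et al.*, and shows that their additional term $2\kappa/m$ can be dropped. Exact minimization is not needed, since every feasible $\mathbf M$ with $F_S(\mathbf M)\le F_S(\mathbf I)$ belongs to $\mathcal M$.

### 4.2 Classification Guarantees

For a fresh query $(\mathbf x,y)$, let $\mathbf x_p$ and $\mathbf x_n$ be its nearest positive and negative neighbors in $S$. The distance to an empty class is $+\infty$. The error rates of the 1NN classifier are

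$$
\begin{aligned}
\mathcal R_{FP}(S)&=\mathbb P\big(y=-1,\ d_{\mathbf M_S}(\mathbf x,\mathbf x_p)\le d(\mathbf x,\mathbf x_n)\mid S\big),\\
\mathcal R_{FN}(S)&=\mathbb P\big(y=1,\ d(\mathbf x,\mathbf x_n)\le d_{\mathbf M_S}(\mathbf x,\mathbf x_p)\mid S\big).
\end{aligned}
$$

Let $\mathcal R_{FP}$ and $\mathcal R_{FN}$ be their expectations over $S$. For one more independent example $\mathbf z$, put

$$
\mathcal E=\mathcal R_{S\cup\{\mathbf z\}}(\mathbf M_S)+\frac{2\kappa}{m+1}+(2\kappa+2\gamma)\,\varepsilon_{m+1}.
$$

The main theorem of Viola *et al.* asserts that, with probability at least $1-\delta$,

$$
\mathcal R_{FP}\le\frac{\mathcal E}{\alpha}\qquad\text{and}\qquad\mathcal R_{FN}\le\frac{\mathcal E}{1-\alpha}. \tag{2}
$$

**Theorem 2.** *Assertion (2) is false. More precisely, fix $0<p<1/2$.*

*(a) Suppose that $y$ is independent of $\mathbf x$ and that $4p(1-p)B<1$. Then the probability that (2) holds tends to $0$ as $m\to\infty$. The same is true with any other classifier in place of 1NN.*

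*(b) There are distributions $\mathcal D_m$, with $K=2$ and positive rate $p$, for which $\mathcal E\to0$ in probability while $\mathcal R_{FP}\to1-p$. There are others for which $\mathcal E\to0$ in probability while $\mathcal R_{FN}\to p$.*

*Both parts also hold for the conditional rates $\mathcal R_{FP}(S)$ and $\mathcal R_{FN}(S)$, with convergence in probability.*

The faulty step in the original proof is the second inequality of the chain bounding $\mathcal R_{FP}$, in Section 3 of its supplement. There the two nearest neighbors are replaced by two random examples. Random examples carry the required labels only with probability $p(1-p)$, and part (a) exploits this lost factor. Nearest neighbors may also be very untypical of their class. Part (b) exploits this, and shows that no constant factor independent of the dimension repairs either inequality.

The first correction keeps the right-hand sides of (2) and changes the events. For a fresh triplet, and conditionally on $S$, define

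$$
\begin{aligned}
\mathcal T_{FP}&=\mathbb P\big(y_1=y_2=-1\ne y_3,\ d_{\mathbf M_S}(\mathbf x_1,\mathbf x_3)\le d(\mathbf x_1,\mathbf x_2)\big),\\
\mathcal T_{FN}&=\mathbb P\big(y_1=y_2=1\ne y_3,\ d(\mathbf x_1,\mathbf x_3)\le d_{\mathbf M_S}(\mathbf x_1,\mathbf x_2)\big).
\end{aligned}
$$

**Corollary 1.** *With probability at least $1-\delta$, if $\alpha\le1/2$ then*

$$
(1-c)\big(\alpha\,\mathcal T_{FP}+(1-\alpha)\,\mathcal T_{FN}\big)\le\mathcal E .
$$

For $c=0$, the only value treated in the original proof, this gives (2) with $\mathcal T_{FP},\mathcal T_{FN}$ in place of $\mathcal R_{FP},\mathcal R_{FN}$.

The second correction concerns a classifier built from $S$ and $\mathbf M_S$. It assigns a query to the class with the smaller of the two averages

$$
D_+(\mathbf x)=\frac1{m_+}\sum_{y_j=1}d_{\mathbf M_S}(\mathbf x,\mathbf x_j)^2,
\qquad
D_-(\mathbf x)=\frac1{m_-}\sum_{y_j=-1}d(\mathbf x,\mathbf x_j)^2 .
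$$

Its error rates are $\mathcal A_{FP}=\mathbb P(y=-1,\,D_+\le D_-\mid S)$ and $\mathcal A_{FN}=\mathbb P(y=1,\,D_-\le D_+\mid S)$.

**Theorem 3.** *Let $c<1$. With probability at least $1-\delta$, if $0<\alpha\le1/2$ then*

$$
\alpha\,\mathcal A_{FP}+(1-\alpha)\,\mathcal A_{FN}\ \le\ \frac{\mathcal R_S(\mathbf M_S)+(2\kappa+3\gamma)\,\varepsilon_m}{(1-c)\,\alpha(1-\alpha)} .
$$

Dividing by $\alpha$ or by $1-\alpha$ bounds each rate separately. As in (2), the bound on false negatives is the smaller one.

## 5 Counterexamples

This section proves Theorem 2. Proposition 1(ii), applied to $S\cup\{\mathbf z\}$, gives $\mathcal R_{S\cup\{\mathbf z\}}(\mathbf M_S)\le\mathcal R_S(\mathbf M_S)+B/(m+1)$. Hence

$$
\mathcal E\le\mathcal R_S(\mathbf M_S)+C/\sqrt m, \tag{3}
$$

where $C$ depends only on $K$, $\mu$ and $\delta$. Also, $\alpha\to p$ in probability.

One could instead read $\mathcal E$ as using the matrix and weights learned from $S\cup\{\mathbf z\}$. The upper bounds on the empirical risk below then apply directly to that sample, and the conclusions are the same.

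### 5.1 Uninformative Features

*Proof of Theorem 2(a).* Let $w$ be the probability that the classifier predicts $+1$, either given $S$ or on average over $S$. The prediction is independent of the label of the query, so the two error rates are $(1-p)w$ and $p(1-w)$. Counting ties as errors can only increase them. Thus

$$
\frac{\mathcal R_{FP}}{1-p}+\frac{\mathcal R_{FN}}{p}\ge1. \tag{4}
$$

If (2) holds, then (3), (4) and Proposition 1(iii) give

$$
1\le\Big(2\alpha^2(1-\alpha)^2B+\frac C{\sqrt m}\Big)\Big(\frac1{\alpha(1-p)}+\frac1{(1-\alpha)p}\Big).
$$

The right-hand side converges in probability to $4p(1-p)B<1$. □

**An explicit instance.** Let $\mathbf x$ be uniform on $[-1/2,1/2]$, with $p=0.1$, $K=1/2$ and $c=0$, so that $B=2$. In the limit, (2) asserts that $\mathcal R_{FP}\le0.324$ and $\mathcal R_{FN}\le0.036$. Then (4) reads $0.72\ge1$.

The original statement mentions $\gamma$-admissibility and stability in $\kappa/m$. Even if these are read as hypotheses, this instance satisfies them whenever $\alpha\le1/6$, an event whose probability tends to 1.

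- The loss is convex with values in $[0,\gamma]$, so it is $\gamma$-admissible.
- The arguments of the hinges are never negative, so $\mathcal R_S$ is affine in the scalar $\mathbf M$, with some slope $g_S$. Thus $\mathbf M_S$ is the projection of $1-g_S/(2\mu)$ onto $[0,1]$. The terms of $g_S$ involving one index sum to a number in $[-\alpha/m,(1-\alpha)/m]$, and updating $\alpha$ changes $g_S$ by at most $1/(4m)$. Replacing one example therefore moves $\mathbf M_S$ by at most $5/(8\mu m)$. Such a move changes $\ell(\cdot,Z)$ by at most $5(1-\alpha)/(8\mu m)\le\kappa/m$.

**Necessity of the extra factor.** With independent labels, the weighted error $\alpha(1-p)w+(1-\alpha)p(1-w)$ of any classifier tends to $p(1-p)$. The empirical risk is asymptotically at most $2Bp^2(1-p)^2$. Any factor replacing $1/((1-c)\alpha(1-\alpha))$ in Theorem 3 must therefore be asymptotically at least $1/(2Bp(1-p))$.

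### 5.2 A Rare Hub

*Proof of Theorem 2(b).* Fix a label $s\in\{-1,+1\}$ and orthonormal vectors $\mathbf e_0,\dots,\mathbf e_{m^2}$. Given $y=s$, let $\mathbf x$ be uniform on $\{\mathbf e_1,\dots,\mathbf e_{m^2}\}$. Given $y=-s$, let $\mathbf x=\mathbf 0$ with probability $m^{-1/2}$, and $\mathbf x=2\mathbf e_0$ otherwise.

The number $N$ of training examples at the origin is binomial with mean $\mathbb P(y=-s)\sqrt m$. By Chebyshev's inequality, $1\le N\le2\sqrt m$ with probability tending to 1. We work on this event.

In an active triplet that avoids the origin, the squared Euclidean distance within the class is at most 2, and the one across classes is 5. Its loss at $\mathbf I$ is therefore zero. By Proposition 1(ii),

$$
\mathcal R_S(\mathbf M_S)+\mu\|\mathbf M_S-\mathbf I\|_{\mathcal F}^2\le\mathcal R_S(\mathbf I)\le\frac{BN}m\le\frac{2B}{\sqrt m}.
$$

So $\mathcal E=O(m^{-1/2})$ by (3), and $\|\mathbf M_S-\mathbf I\|_{\mathcal F}<1/2$ for large $m$.

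A query with label $s$ differs from every training point with probability at least $1-1/m$. Under either metric, its squared distance to the origin is at most 1. Its squared distance to every training point of its own class is then at least $2(1-\|\mathbf M_S-\mathbf I\|_{\mathcal F})>1$, so it is misclassified.

The conditional rate of errors on class $s$ thus tends to $\mathbb P(y=s)$ in probability. Being bounded, it also converges in expectation. Taking $s=-1$ and $s=+1$ gives the two claims. □

## 6 Conclusion

The generalization bound of **MLFP** holds with its stated constants and has a short proof that never compares two minimizers. The claimed consequence for the 1NN classifier is false, because a loss averaged over all triplets can overlook the few points that act as nearest neighbors. That loss does control misordered triplets and the average-distance classifier. None of this bears on the experiments of Viola *et al.*

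A dimension-free guarantee for 1NN would need a further ingredient. Two candidates are an assumption that excludes hubs and an empirical risk computed on actual neighbors.

---

# Supplementary Material

## A Notations

The weight $\alpha$ is handled by the identity

$$
\ell=(1-2\alpha)\,\ell_{\rm FN}+\alpha\,(\ell_{\rm FN}+\ell_{\rm FP}). \tag{5}
$$

For $\alpha\le1/2$, the two coefficients are nonnegative and sum to $1-\alpha$. So it suffices to study the two losses $h\in\{\ell_{\rm FN},\ \ell_{\rm FN}+\ell_{\rm FP}\}$, which do not involve $\alpha$. Each takes values in $[0,B]$ and has the form

$$
h(\mathbf M,Z)=[a_Z+\langle\mathbf A_Z,\mathbf M-\mathbf I\rangle]_+ .
$$

Here $\mathbf A_Z$ is either zero or $\pm\mathbf v\mathbf v^T$ with $\|\mathbf v\|\le2K$, and it is zero on inactive triplets. Proposition 1(i) gives $\mathbb E\|\mathbf A_Z\|_{\mathcal F}^2\le4K^4$.

We write $\bar h$ and $h_S$ for the true and empirical risks of $h$, and note that $\bar h\le B/4$. All suprema are over $\mathcal M$.

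## B Generalization Guarantees

### B.1 Preliminary Results

**Proposition 2** (McDiarmid, 1989). *Let $\Phi$ be a function of $m$ independent variables that changes by at most $b/m$ when one variable is changed. Then $\Phi\le\mathbb E\Phi+b\,\varepsilon_m$ with probability at least $1-\delta/2$.*

**Lemma 1.** *Let $(Z_t,Z_t')_{t\le n}$ be independent pairs of triplets, each pair being exchangeable with marginals $\mathcal D^3$. Then*

$$
\mathbb E\sup_{\mathbf M}\frac1n\sum_{t=1}^n\big(h(\mathbf M,Z'_t)-h(\mathbf M,Z_t)\big)\le\frac{4K^2r}{\sqrt n}.
$$

*Proof.* By exchangeability, we may multiply the terms by independent uniform signs $\sigma_t$. Splitting the supremum then bounds the left-hand side by $\frac2n\mathbb E\sup\sum_t\sigma_th(\mathbf M,Z_t)$.

For bounded functions $f,u$ on $\mathcal M$,

$$
\begin{aligned}
\sup(f+[u]_+)+\sup(f-[u]_+)&\le\sup_{\mathbf M,\mathbf M'}\big\{f(\mathbf M)+f(\mathbf M')+|u(\mathbf M)-u(\mathbf M')|\big\}\\
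&=\sup(f+u)+\sup(f-u).
\end{aligned}
$$

Applying this to the average over each $\sigma_t$ in turn removes all the hinges. The terms $\sigma_ta_{Z_t}$ have mean zero, so Cauchy–Schwarz leaves at most

$$
\frac{2r}n\,\mathbb E\Big\|\sum_t\sigma_t\mathbf A_{Z_t}\Big\|_{\mathcal F}\le\frac{2r}n\Big(\sum_t\mathbb E\|\mathbf A_{Z_t}\|_{\mathcal F}^2\Big)^{1/2}\le\frac{4K^2r}{\sqrt n}.\qquad\square
$$

### B.2 Generalization Bound

*Proof of Theorem 1.* Write $\varepsilon=\varepsilon_m$. The second inequality is $2\sqrt{\kappa\gamma}\le2\kappa+\gamma/2$. The first is trivial if $\varepsilon\ge1/6$, because $\mathcal R\le\gamma/4$.

Assume $\varepsilon<1/6$. Since $\ln2>2/3$, we have $1/m\le3\varepsilon^2$. Hence $m>12$ and $n:=\lfloor m/3\rfloor\ge m/4$, and

$$
\frac1m\le\frac\varepsilon2,\qquad\frac1{\sqrt n}\le2\sqrt3\,\varepsilon. \tag{6}
$$

Fix $h$ and let $\Phi=\sup(\bar h-h_S)$.

*Expectation.* Let $U$ be the average of $h$ over the triplets of $S$ with distinct indices. They make up a fraction $\theta=(m-1)(m-2)/m^2\ge1-3/m$ of all triplets. As $h\ge0$, we have $h_S\ge\theta U$, so

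$$
\bar h-h_S\le\theta(\bar h-U)+\frac{3B}{4m}.
$$

Shuffle $S$ uniformly and cut its first $3n$ examples into triplets $Z_1,\dots,Z_n$. Draw fresh independent triplets $Z_1',\dots,Z_n'$. Then $\bar h-U$ is the conditional expectation, given $S$, of the average in Lemma 1. Moving the supremum inside this expectation and using (6) gives

$$
\mathbb E\Phi\le\frac{4K^2r}{\sqrt n}+\frac{3B}{4m}\le\Big(8\sqrt3K^2r+\frac B2\Big)\varepsilon .
$$

*Concentration.* By Proposition 1(ii), the terms of $h_S$ involving a given index always sum to a number in $[0,B/m]$. Changing one example therefore changes $\Phi$ by at most $B/m$. By Proposition 2 and a union bound, with probability at least $1-\delta$, both choices of $h$ satisfy

$$
\Phi\le\Big(8\sqrt3K^2r+\frac32B\Big)\varepsilon .
$$

By (5), $\mathcal R-\mathcal R_S$ is then at most $1-\alpha$ times this bound, for every $\alpha\le1/2$. Finally, $(1-\alpha)B=\gamma$ and $B\le2\gamma$, so

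$$
(1-\alpha)\,8\sqrt3K^2r=\sqrt{2\kappa B}\le2\sqrt{\kappa\gamma}. \tag{7}
$$

This proves the theorem. □

If **MLFP** is run with a fixed weight $\alpha\le1/2$ instead of $m_+/m$, then $F_S(\mathbf I)\le\gamma/4$. The same proof gives the same bound for that weight, with $r^2=\gamma/(4\mu)$.

## C Classification Guarantees – Proofs

*Proof of Corollary 1.* On the event defining $\mathcal T_{FP}$ we have $\ell_{\rm FP}\ge1-c$, and on the one defining $\mathcal T_{FN}$ we have $\ell_{\rm FN}\ge1-c$. So the left-hand side is at most $\mathcal R(\mathbf M_S)$. Now apply Theorem 1 to the sample $S\cup\{\mathbf z\}$, with the matrix $\mathbf M_S\in\mathcal M$ and the weight $m_+/m$. □

*Proof of Theorem 3.* Consider the risk in which only the query is fresh:

$$
\widetilde{\mathcal R}_S(\mathbf M)=\frac1{m^2}\sum_{j,k=1}^m\mathbb E_{\mathbf z}\,\ell(\mathbf M,(\mathbf z,\mathbf z_j,\mathbf z_k)).
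$$

For each query, exactly $m_+m_-=\alpha(1-\alpha)m^2$ pairs $(j,k)$ make the triplet active. For a negative query, Jensen's inequality gives

$$
\frac1{m^2}\sum_{j,k}\ell_{\rm FP}(\mathbf M_S,(\mathbf z,\mathbf z_j,\mathbf z_k))\ge\alpha(1-\alpha)\,[1-c+D_-(\mathbf x)-D_+(\mathbf x)]_+ .
$$

For a positive query, the same holds for $\ell_{\rm FN}$ with $D_+$ and $D_-$ exchanged. Hence

$$
(1-c)\,\alpha(1-\alpha)\big(\alpha\mathcal A_{FP}+(1-\alpha)\mathcal A_{FN}\big)\le\widetilde{\mathcal R}_S(\mathbf M_S).
$$

It remains to show that $\widetilde{\mathcal R}_S-\mathcal R_S\le(2\kappa+3\gamma)\varepsilon$ on $\mathcal M$ with probability at least $1-\delta$, where $\varepsilon=\varepsilon_m$. As $\widetilde{\mathcal R}_S\le\gamma/4$, we may assume $\varepsilon<1/6$ and use (6). Define $\tilde h_S$ like $\widetilde{\mathcal R}_S$ with $h$ in place of $\ell$, so that $\tilde h_S\le B/4$. Let $\widetilde\Phi=\sup(\tilde h_S-h_S)$.

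*Expectation.* The terms with $j=k$ vanish, so the corresponding average over distinct pairs is $\widetilde U=\frac m{m-1}\tilde h_S$. Thus $\theta\widetilde U=(1-2/m)\tilde h_S$, and

$$
\tilde h_S-h_S\le\theta(\widetilde U-U)+\frac B{2m}.
$$

Form $Z_1,\dots,Z_n$ as before, and obtain $Z_t'$ from $Z_t$ by redrawing only its first example. These pairs are independent and exchangeable. The conditional expectation, given $S$, of the average in Lemma 1 is now $\widetilde U-U$. Therefore $\mathbb E\widetilde\Phi\le(8\sqrt3K^2r+B/4)\varepsilon$.

*Concentration.* For a fixed query, the label of a training example determines whether it can serve as $j$ or as $k$. It thus occurs in at most $m$ active pairs, and changing it changes $\tilde h_S$ by at most $B/m$. So $\widetilde\Phi$ changes by at most $2B/m$. By Proposition 2 and a union bound, with probability at least $1-\delta$, both choices of $h$ satisfy $\widetilde\Phi\le(8\sqrt3K^2r+\frac94B)\varepsilon$. With (5) and (7), we conclude that

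$$
\widetilde{\mathcal R}_S-\mathcal R_S\le\Big(2\sqrt{\kappa\gamma}+\frac94\gamma\Big)\varepsilon\le(2\kappa+3\gamma)\,\varepsilon .\qquad\square
$$
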